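# When Is Persuasive Prediction Bayesian? Two Thresholds for Many Receivers

Claude

*Autonomous unpublished manuscript*

## Abstract

In persuasive prediction, a sender publishes a forecast that must be unbiased conditional on each receiver's best response. With one receiver, this requirement of *decision calibration* gives the sender exactly the power of a Bayesian persuader. We ask whether the same holds for a population.

Suppose the outcome is $d$-dimensional and calibration is required for every coalition of at most $k$ receivers. If $d\le k$, the sender can induce exactly the behavior that public Bayesian persuasion can. If $k<d\le 2k$, this equivalence fails, but the optimal adoption rates of binary-action receivers in the two models remain polynomially related, independently of the population size. If $d>2k$, the sender can make all $N$ receivers adopt with probability $1-\epsilon$ even when no posterior convinces more than $k$ of them. Both thresholds are sharp for every $k$.

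For ordinary decision calibration, an adoption rate of $\alpha<1$ therefore certifies a Bayesian adoption rate of $\alpha$ in dimension one, $\Theta(\alpha^2)$ in dimension two, and zero in dimension three.

## 1 Introduction

Information design asks how much behavior a sender can change by controlling what others know. In the Bayesian persuasion model of Kamenica and Gentzkow (2011), the sender is limited by Bayes' rule. Tang, Zhang, Fang and Wu (2025) replace this limit by one that can be checked from data without a common prior. Their sender publishes a prediction, receivers best respond to it, and the prediction must be decision calibrated for each receiver.

Their learning algorithm handles any number of receivers, but their comparison with Bayesian persuasion concerns only one. That comparison replaces the prediction by its mean conditional on the receiver's action. In a population, each receiver calls for a different replacement.

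**The population problem.** Each receiver's behavior under a decision-calibrated predictor has a Bayesian explanation. Since everyone hears the same prediction, one would like a single explanation for all of them. This raises two questions. *When is the behavior of the population that of Bayesians who observe one public signal? When it is not, how much does the sender gain?*

### 1.1 Our Results and Techniques

We impose decision calibration on every coalition of at most $k$ receivers. The case $k=1$ is the model of Tang et al. Write $\mathrm{DEC}_k$ for the sender's optimal value and $\mathrm{BAYES}$ for the value of public Bayesian persuasion. In an *adoption problem*, the sender earns the weighted fraction of receivers who take a target action.

| | $d\le k$ | $k<d\le 2k$ | $d>2k$ |
|---|---|---|---|
| Adoption, two actions | equal | polynomially related | separated |
| Adoption, three or more actions | equal | separated | separated |
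| Arbitrary sender utility | equal | separated | separated |

Here "separated" means that, for every $\epsilon>0$, some instance with payoffs in $[0,1]$ has $\mathrm{DEC}_k\ge1-\epsilon$ and $\mathrm{BAYES}\le\epsilon$.

**Coalitions of size $d$ suffice.** Calibration for coalitions of size $d$ implies calibration on the entire action profile (Theorem 3.1). The error grows by a factor $O(N^d)$, which is optimal and does not depend on the receivers' utilities. The proof writes every function of the profile as a sum of bounded functions of $d$ receivers.

**A second threshold.** For binary adoption with $k<d\le2k$, we prove $\mathrm{BAYES}\ge c_d\,\mathrm{DEC}_k^{\lfloor d/2\rfloor+1}$ (Theorem 4.1). The exponent is optimal when $k=1$. The proof starts from an event on which many receivers adopt. If the forecast is too optimistic there, we remove half of that event from a calibrated event containing it. Radon's theorem identifies a calibrated event for which this convinces many receivers at once.

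**Separations.** One construction gives all the separations in the table (Theorem 5.1). The sender misreports slightly in a likely context and cancels each coalition's bias in rare contexts.

An outcome with $n$ classes has dimension $n-1$. For ordinary decision calibration and binary adoption, the three regimes are thus two classes, three classes, and four or more classes.

### 1.2 Related Work

The closest work is Section 4 of Tang et al. (2025), which builds on the single-agent post-processing argument of Zhao et al. (2021). Jain and Perchet (2024) and Feng and Tang (2025) connect persuasion to full calibration and its approximations.

Forecasting for many agents is studied by Noarov et al. (2023), Roth and Shi (2024), Kiyani et al. (2025) and Rivkin et al. (2026). Roth and Shi, and Rivkin et al., also exploit the geometry of best-response regions. These works give regret or minimax guarantees to each agent separately, whereas our question concerns joint behavior.

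Gaps between public and private persuasion are well known (Dughmi and Xu, 2017). Haghtalab, Qiao and Yang (2024) interpolate between the two by letting receivers observe some of each other's signals. Candogan and Strack (2023) show that menus of experiments can beat public signals by a factor equal to the number of types. Those gains come from giving different receivers different information. Here all receivers see the same prediction.

Several geometric ideas are borrowed:

- For two-action receivers, the decomposition in Lemma 3.2 goes back to Varchenko and Gelfand (1987). We prove it for arbitrary finite action sets, with bounded terms, by the classical method of acyclic carriers.
- Lemma 4.2 is the halfspace form of a theorem of Bárány, Schmerl, Sidney and Urrutia (1989).
- Lemma 4.4 is due to Mustafa and Ray (2017).
- The squared polynomials in Section 5 come from the standard proof that cyclic polytopes are neighborly.

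## 2 Model and Preliminaries

**Predictors.** The data $(X,Y)$ have an arbitrary distribution with $Y\in[-1,1]^d$. A randomized predictor outputs $P=h(X)\in[-1,1]^d$, where the function $h$ is drawn independently of the data.

**Receivers' Behavior Model.** Receiver $i\in[N]$ has at most $m$ actions and a utility $v_i(a,y)$ that is affine in $y$. Her best response to $p$ is $\beta_i(p)$, with ties broken by a fixed order. Write $\beta_S=(\beta_i)_{i\in S}$ and $\beta=\beta_{[N]}$. Each level set of $\beta_S$ is a finite intersection of open and closed halfspaces.

**Definition 2.1 ($k$-wise Decision Calibration).** Let
$$
\mathrm{DecCE}_k(P)=\max_{1\le |S|\le k}\ \max_{a}\ \big\|\mathbb E[(Y-P)\mathbf 1\{\beta_S(P)=a\}]\big\|_\infty .
$$
The predictor is *$k$-wise decision calibrated* if $\mathrm{DecCE}_k(P)=0$.

A coalition is itself a receiver, with the product action set and the average utility. Definition 2.1 is therefore the definition of Tang et al. applied to an enlarged population, and their learning algorithm applies to it.

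**Sender's Objective.** The sender has utility $u(a,y)\in[0,1]$, where $a$ is the action profile. Define
$$
\mathrm{DEC}_k=\sup_{\mathrm{DecCE}_k(P)=0}\mathbb E\,u(\beta(P),Y),
\qquad
\mathrm{BAYES}=\sup_s\ \mathbb E\,u\big(\beta(\mathbb E[Y\mid s]),Y\big).
$$
The public signal $s$ ranges over randomized functions of $X$. Taking $P=\mathbb E[Y\mid s]$ shows that $\mathrm{BAYES}\le\mathrm{DEC}_k$.

In an *adoption problem*, receiver $i$ has a target action and a weight $w_i\ge0$, with $\sum_iw_i=1$. The sender earns the total weight of the receivers who take their targets. We write $w(I)=\sum_{i\in I}w_i$, and $C_i$ for the set of predictions at which $i$ adopts.

The problem is *binary* if every receiver has two actions and breaks ties toward the target. Then $C_i=\{\ell_i\ge0\}$, where $\ell_i$ is the affine utility difference.

**Lemma 2.2 (Announcing a Coalition's Actions).** If $\mathbb E[(Y-P)\mathbf 1\{\beta_S(P)=a\}]=0$ for all $a$, then the public signal $\beta_S(P)$ makes each $i\in S$ play $\beta_i(P)$. Consequently, every adoption problem with $k\le N$ satisfies $\mathrm{DEC}_k\le (N/k)\,\mathrm{BAYES}$.

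*Proof.* The posterior mean after the signal $a$ equals $\mathbb E[P\mid\beta_S(P)=a]$. This point lies in the convex set $\{\beta_S=a\}$. For the second claim, average over coalitions of size $k$. ∎

## 3 Recovering the Bayesian Benchmark from Small Coalitions

We first show that calibration extends from coalitions of size $d$ to the whole population.

**Theorem 3.1.** For all $m,d$ there is a constant $K_{m,d}$ such that, for every population, data distribution and predictor,
$$
\sum_{a}\big\|\mathbb E[(Y-P)\mathbf 1\{\beta(P)=a\}]\big\|_\infty\le K_{m,d}\,N^d\,\mathrm{DecCE}_d(P). \tag{1}
$$
The order $N^d$ is optimal, already for $m=2$.

If $k\ge d$, then $k$-wise decision-calibrated predictors and public signals induce the same joint distributions of $X$, $Y$ and the action profile. In particular, $\mathrm{DEC}_k=\mathrm{BAYES}$ for every sender utility.

For scalar outcomes, the single-receiver equivalence thus extends to every population with no additional calibration constraints.

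**Decomposing Functions of the Profile.** The theorem follows from a statement about best responses alone.

**Lemma 3.2.** There is a constant $K'=K'(m,d)$ with the following property. For every function $F$ from action profiles to $[-1,1]$, there are functions $F_S$ with $|F_S|\le K'$ such that
$$
F(\beta(p))=\sum_{1\le|S|\le d}F_S(\beta_S(p))\qquad\text{for all }p\in[-1,1]^d .
$$

In general position, at most $d$ receivers are indifferent at any vertex of a joint best-response region. We express the region as a signed sum of pieces attached to its vertices. Each piece is described only by the actions of the receivers who are indifferent at that vertex. Full proofs are in Appendix A.

## 4 A Polynomial Relation for Binary Adoption

When $d>k$, the induced behavior need not be Bayesian. Up to dimension $2k$, however, a successful predictor still certifies the existence of a successful Bayesian signal.

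**Theorem 4.1.** For every $d\ge2$ there is $c_d>0$ such that every binary adoption problem with $d\le2k$ satisfies
$$
\mathrm{BAYES}\ge c_d\,\mathrm{DEC}_k^{\lfloor d/2\rfloor+1}.
$$
For $k=1$ and $d=2$ the exponent is optimal: for every $\alpha\in(0,1/4]$, some instance with equal weights has $\mathrm{DEC}_1\ge\alpha$ and $\mathrm{BAYES}\le32\alpha^2$.

The constant does not depend on the number of receivers, their utilities, or the data distribution. We do not determine the optimal exponent for $k\ge2$. The proof, given in Appendix B, has three ingredients.

**Choosing a Representative Coalition.** The condition $d\le2k$ enters through the following lemma. Put $\theta_k=1/(2k\,4^k)$.

**Lemma 4.2.** Let $\pi$ be a finitely supported distribution on an affine space of dimension at most $2k-1$. There is a nonempty set of at most $k$ support points such that every closed halfspace containing them has $\pi$-measure at least $\theta_k$.

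**Repairing a Biased Event.** The event that a large group adopts need not be calibrated. The main step turns it into a persuasive signal anyway. The direction of its bias supplies a normalization that removes one dimension, after which Lemma 4.2 applies.

**Lemma 4.3.** Consider a binary adoption problem with $d\le2k$ and a $k$-wise decision-calibrated predictor $P$. Let $I\subseteq[N]$ be nonempty, and suppose that
$$
\Pr[P\in C_i]\le\nu\ \text{ for all } i\in I,\qquad \Pr\Big[P\in\bigcap_{i\in I}C_i\Big]=\mu>0 .
$$
Then $\mathrm{BAYES}\ge \dfrac{\theta_k\,\mu^2}{12\,\nu}\,w(I)$.

**Finding a Group That Adopts Together.** We obtain the group $I$ from the following published result.

**Lemma 4.4 (Mustafa and Ray, 2017).** For every $d\ge2$ there are $\kappa_d,M_d>0$ with the following property. For every set $Q$ of $n$ points in general position in $\mathbb R^d$ and every $\epsilon\in(0,1)$, there is a family of at most $M_d\,\epsilon^{-\lfloor d/2\rfloor}$ subsets of $Q$, each of size at least $\kappa_d\,\epsilon n$, such that every halfspace containing at least $\epsilon n$ points of $Q$ contains a member of the family.

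## 5 Separations beyond the Thresholds

We now show that neither dimension bound can be increased.

**Theorem 5.1.** Let $k\ge1$ and $\epsilon\in(0,1)$. Consider any of the following settings:

- **(a)** binary adoption, $d=2k+1$, and any $N>k$;
- **(b)** adoption with three actions, $d=k+1$, and any $N>k$;
- **(c)** binary adoption, $d=k+1$, and $N=k+1$.

There is an instance with a deterministic $k$-wise decision-calibrated predictor such that:

1. All best responses to the predictor are strict, and with probability $1-\epsilon$ all $N$ receivers adopt.
2. No posterior makes more than $k$ receivers adopt.

With equal weights, these instances have $\mathrm{DEC}_k\ge1-\epsilon$ and $\mathrm{BAYES}\le k/N$. The factor $N/k$ in Lemma 2.2 is therefore exactly the worst-case ratio in each setting.

Part (c) shows that equality fails for binary adoption as soon as $d>k$. If its sender instead values only unanimous adoption, then $\mathrm{DEC}_k\ge1-\epsilon$ and $\mathrm{BAYES}=0$. Padding with zero coordinates extends all three parts to larger dimensions, which completes the table in Section 1.1.

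**Cancelling Every Coalition's Bias.** The construction rests on an interpolation formula, proved with the theorem in Appendix C.

**Lemma 5.2.** Let $\ell_1,\dots,\ell_N$ be linear functionals on $\mathbb R^d$, and let $k\le N$. Suppose a convex polytope $B$ meets $\bigcap_{i\in S}\ker\ell_i$ whenever $|S|=k$. Then there are a nonempty finite set $Z\subseteq B$ and real numbers $(c_p)_{p\in Z}$ such that
$$
G(0)=\sum_{p\in Z}c_p\,G(p)
$$
for every function $G$ that depends only on the signs of at most $k$ of the $\ell_i$.

**Scope of the Examples.** The examples in Theorems 4.1 and 5.1 also exist for outcomes with $d+1$ classes. Enclose all their points in a simplex, and replace $Y$ by a random vertex with the same conditional mean. The examples use small utility margins and exact best responses, and we make no claim about quantal responses.

## A Missing Proofs in Section 3

### Proof of Lemma 3.2

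**Step 1: General position.** Choose one point of $[-1,1]^d$ for each profile that occurs, and let $B=[-2,2]^d$. Add a small constant to each $v_i(a,\cdot)$, giving larger constants to actions preferred by the tie-breaking order. Each chosen point now has its original profile as a strict best response. This is an open condition on the constants, so we may also take them generic.

At a point of $B$, consider the equations of the tight facets of $B$. For each receiver with $t$ optimal actions there, include also the $t-1$ equations expressing her ties. Any dependence among the linear parts of these equations must involve a tie equation. Solvability of the system would then impose a nontrivial affine condition on the added constants. There are finitely many possible systems, so generic constants exclude every such dependence.

Hence at most $d$ receivers have ties at any point, and no tie holds on an open set. Every original profile is now the profile of a full-dimensional region. It suffices to prove the decomposition on these regions.

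**Step 2: The subdivisions.** For $S\subseteq[N]$, partition $B$ according to the tight facets and the sets of optimal actions of the receivers in $S$. The closures of the parts form a polyhedral subdivision $\Sigma_S$ of $B$. Its $d$-dimensional faces have distinct profiles $\beta_S$. If $|S|\le d$, it has at most $M=3^d2^{md}$ faces. Put $\Sigma=\Sigma_{[N]}$.

For a face $\sigma$ of $\Sigma$, let $S(\sigma)$ be the set of receivers with ties on its relative interior. Thus $|S(\sigma)|\le d$. Let $\hat\sigma$ be the smallest face of $\Sigma_{S(\sigma)}$ containing $\sigma$.

Near a relative interior point of $\sigma$, all other receivers have constant strict best responses, so $\Sigma$ and $\Sigma_{S(\sigma)}$ coincide there. In particular, $\dim\hat\sigma=\dim\sigma$. Moreover,
$$
\tau\subseteq\sigma\quad\Longrightarrow\quad S(\tau)\supseteq S(\sigma)\ \text{ and }\ \hat\tau\subseteq\hat\sigma. \tag{2}
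$$
The first inclusion holds because ties persist under limits. The second holds because $\hat\sigma$ contains $\tau$ and is a union of faces of the finer subdivision $\Sigma_{S(\tau)}$.

We use oriented cellular chains with real coefficients. For $S\subseteq T$, identify a chain of $\Sigma_S$ with its subdivision in $\Sigma_T$. This identification is injective, commutes with the boundary operator $\partial$, and preserves the largest absolute coefficient.

**Step 3: A bounded chain for each flag.** A flag $\phi=(\sigma_0\subsetneq\dots\subsetneq\sigma_j)$ of nonempty faces of $\Sigma$ is a $j$-simplex of the barycentric subdivision. Let $\Gamma(\phi)$ be the subdivision of the convex polytope $\hat\sigma_j$ by $\Sigma_{S(\sigma_0)}$. It has at most $M$ faces and vanishing reduced homology. By (2), if $\phi'$ is a subflag of $\phi$, then every chain of $\Gamma(\phi')$ is a chain of $\Gamma(\phi)$.

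We construct a linear map $\Psi$ with $\partial\Psi=\Psi\partial$ such that $\Psi(\phi)$ is a $j$-chain of $\Gamma(\phi)$, with coefficients bounded by a constant $L_j=L_j(m,d)$.

For $j=0$, let $\Psi(\phi)$ be any vertex of $\hat\sigma_0$, and put $L_0=1$.

For $j\ge1$, the chain $\Psi(\partial\phi)$ is already defined. It is a cycle of $\Gamma(\phi)$, with coefficient sum zero if $j=1$, and its coefficients are bounded by $(j+1)L_{j-1}$. It is therefore a boundary in $\Gamma(\phi)$. The boundary matrix has entries in $\{0,\pm1\}$ and at most $M$ rows and columns. Cramer's rule, applied to a maximal nonsingular submatrix, gives a preimage with coefficients bounded by $L_j=M!\,(j+1)L_{j-1}$. Take this preimage as $\Psi(\phi)$.

**Step 4: Reassembling a face.** Let $\mathrm{sd}$ be the barycentric subdivision chain map. Thus $\mathrm{sd}\,\sigma$ is a signed sum of the complete flags that run from a vertex up to $\sigma$. We claim that
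$$
\Psi(\mathrm{sd}\,\sigma)=\sigma. \tag{3}
$$
For a vertex this holds because $\hat\sigma=\sigma$. If $\dim\sigma=j\ge1$, induction gives $\partial\Psi(\mathrm{sd}\,\sigma)=\Psi(\mathrm{sd}\,\partial\sigma)=\partial\sigma$. So $\Psi(\mathrm{sd}\,\sigma)-\sigma$ is a $j$-cycle supported in the $j$-dimensional convex polytope $\hat\sigma$. Every such cycle is zero, which proves (3).

**Step 5: Grouping the terms.** Give all $d$-dimensional faces the standard orientation. A $d$-chain of $\Sigma_S$ is then a function of $\beta_S$. By (3),
$$
F=\sum_{\dim\sigma=d}F(\sigma)\,\sigma=\sum_{\phi=(\sigma_0,\dots,\sigma_d)}\pm F(\sigma_d)\,\Psi(\phi).
$$
Let $F_S$ collect the terms with $S(\sigma_0)=S$. It is a $d$-chain of $\Sigma_S$, and it vanishes unless $|S|\le d$.

Near each such vertex $\sigma_0$, the subdivisions $\Sigma$ and $\Sigma_S$ coincide. The flags contributing to $F_S$ therefore correspond injectively to complete flags of $\Sigma_S$, of which there are at most $M^{d+1}$. Hence $|F_S|\le M^{d+1}L_d$. Finally, absorb the constant $F_\emptyset$ into $F_{\{1\}}$. ∎

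### Proof of Theorem 3.1

Put $r(a)=\mathbb E[(Y-P)\mathbf 1\{\beta(P)=a\}]$. Fix a coordinate $j$ and apply Lemma 3.2 to $F(a)=\operatorname{sign}r(a)_j$. There are at most $N^d$ nonempty coalitions of size at most $d$, and each has at most $m^d$ profiles. Thus
$$
\sum_a|r(a)_j|=\sum_{S}\mathbb E\big[(Y-P)_j\,F_S(\beta_S(P))\big]\le N^dm^dK'\,\mathrm{DecCE}_d(P).
$$
Summing over $j$ proves (1).

If $\mathrm{DecCE}_k(P)=0$ with $k\ge d$, then every $r(a)$ vanishes. By Lemma 2.2 with $S=[N]$, the public signal $\beta(P)$ reproduces the actions $\beta(P)$. Conversely, the predictor $\mathbb E[Y\mid s]$ reproduces the actions induced by a signal $s$, and it is $k$-wise decision calibrated.

For optimality, let $N=dn$. Use $n$ threshold receivers per coordinate to divide $[-\frac12,\frac12]^d$ into $(n+1)^d$ equal cubes. Let $X\in\{0,\dots,n\}^d$ index a uniformly random cube, let $P$ be its center, and put
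$$
Y=P+\tfrac12(-1)^{X_1+\dots+X_d}\,(1,0,\dots,0).
$$
The left side of (1) equals $1/2$. Every coalition event is a box of indices, and the alternating signs on a box sum to at most $1$ in absolute value. Hence $\mathrm{DecCE}_d(P)\le\frac12(n+1)^{-d}$. ∎

## B Missing Proofs in Section 4

### Proof of Lemma 4.2

Draw $2k+1$ independent points from $\pi$. By Radon's theorem, their indices split into two nonempty parts whose convex hulls intersect. One part has size at most $k$, and there are fewer than $4^k$ possible such parts. So for some fixed index set $U$ with $1\le|U|\le k$, the hull of the points in $U$ meets the hull of the others with probability at least $4^{-k}$.

Fix values of the points in $U$ for which the conditional probability of this event is at least $4^{-k}$. Let $H$ be a closed halfspace containing them. Whenever the hulls meet, $H$ contains one of the at most $2k$ remaining points, because its complement is convex. A union bound gives $2k\,\pi(H)\ge4^{-k}$. ∎

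### Proof of Lemma 4.3

Assume $w(I)>0$. Let $A$ be the event that all of $I$ adopt, and put
$$
\bar p=\mathbb E[P\mid A],\qquad \bar y=\mathbb E[Y\mid A].
$$
Then $\ell_i(\bar p)\ge0$ for all $i\in I$. Let $I'=\{i\in I:\ell_i(\bar y)<0\}$. If $w(I')\le w(I)/2$, announcing whether $A$ occurred earns at least $\mu\,w(I)/2$. This suffices because $\mu\le\nu$. So assume $w(I')>w(I)/2$.

**Normalization.** For $i\in I'$, multiply $\ell_i$ by a positive constant so that $\ell_i(\bar p)-\ell_i(\bar y)=1$. Write
$$
\ell_i(p)=b_i+\langle g_i,p-\bar p\rangle .
$$
Then $\ell_i(\bar y)=b_i-1$, so $b_i\in[0,1)$. Also $\langle g_i,\bar p-\bar y\rangle=1$, so the vectors $g_i$ lie in an affine space of dimension $d-1\le2k-1$.

Cover $[0,1)$ by $\lceil2\nu/\mu\rceil\le3\nu/\mu$ intervals of length $\mu/(2\nu)$. This yields a set $J\subseteq I'$ with
$$
w(J)\ge\frac{\mu}{6\nu}\,w(I),\qquad |b_i-b_j|\le\frac{\mu}{2\nu}\quad(i,j\in J).
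$$
Apply Lemma 4.2 to the points $(g_i)_{i\in J}$ with probabilities $w_i/w(J)$. Choose one receiver for each selected point. These receivers form a nonempty coalition $S\subseteq J$ of size at most $k$.

**The calibrated event.** Let $A_S\supseteq A$ be the event that all of $S$ adopt. Its probability is at most $\nu$. Put $z=\mathbb E[(P-\bar p)\mathbf 1_{A_S\setminus A}]$, and for $i\in J$ let
$$
R_i=\mathbb E[\ell_i(P)\mathbf 1_{A_S\setminus A}]=b_i\Pr[A_S\setminus A]+\langle g_i,z\rangle .
$$
For $j\in S$ we have $R_j\ge0$, since $\ell_j(P)\ge0$ on $A_S$. Define
$$
J^*=\Big\{i\in J:\langle g_i,z\rangle\ge\min_{j\in S}\langle g_j,z\rangle\Big\}.
$$
The defining inequality describes a closed halfspace, or the whole space, containing all the selected points. Hence $w(J^*)\ge\theta_kw(J)$. Comparing $i\in J^*$ with a minimizing $j\in S$ gives
$$
R_i\ge R_j-\frac{\mu}{2\nu}\cdot\nu\ge-\frac\mu2. \tag{4}
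$$

**The signal.** Send "yes" with probability $1$ on $A_S\setminus A$ and with probability $1/2$ on $A$. Otherwise send "no". Then $\Pr[\text{yes}]\ge\mu/2$.

Calibration for $S$ gives $\mathbb E[\ell_i(Y)\mathbf 1_{A_S}]=\mathbb E[\ell_i(P)\mathbf 1_{A_S}]$ for every $i$, because the whole vector $Y-P$ is unbiased on $A_S$. So for $i\in J^*$,
$$
\begin{aligned}
\mathbb E[\ell_i(Y)\mathbf 1\{\text{yes}\}]
&=\mathbb E[\ell_i(P)\mathbf 1_{A_S}]-\tfrac\mu2\,\ell_i(\bar y)\\
&=R_i+\mu b_i+\tfrac\mu2(1-b_i)\\
&\ge R_i+\tfrac\mu2\ \ge\ 0,
\end{aligned}
$$
where the last step is (4). All of $J^*$ therefore adopt after "yes". The sender earns at least
$$
\frac\mu2\cdot\theta_k\cdot\frac{\mu}{6\nu}\,w(I),
$$
as claimed. ∎

### Proof of Theorem 4.1

**The lower bound.** Replace $k$ by $\lceil d/2\rceil$, which can only increase $\mathrm{DEC}_k$. Let $r=\lfloor d/2\rfloor\ge1$. Fix a $k$-wise decision-calibrated predictor $P$ with value $\alpha>0$. For $\nu\in\{1,\frac12,\frac14,\dots\}$, put
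$$
I_\nu=\{i:\nu/2<\Pr[P\in C_i]\le\nu\}.
$$

To apply Lemma 4.4, we discretize the distribution of $P$. For each profile $a$ of positive probability, choose a point with that profile. Replace it by $\lfloor n\Pr[\beta(P)=a]\rfloor$ nearby copies, with all copies in general position. Enlarge each halfspace $C_i$ slightly, so that it contains exactly the copies of the chosen points it contained before. For large $n$, there are between $n/2$ and $n$ copies in total, and each $C_i$ with $i\in I_\nu$ contains at least $\nu n/2$ of them.

Suppose $w(I_\nu)>0$, and apply Lemma 4.4 with $\epsilon=\nu/2$. By pigeonhole, one member of the family lies in all the halfspaces of some group $I\subseteq I_\nu$ with
$$
w(I)\ge(\nu/2)^r\,w(I_\nu)/M_d .
$$
That member contains at least $\kappa_d\nu n/4$ copies, so $\Pr[P\in\bigcap_{i\in I}C_i]\ge\kappa_d\nu/4$. Lemma 4.3 now gives
$$
\mathrm{BAYES}\ge c\,\nu^{r+1}w(I_\nu)
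$$
for a constant $c>0$ depending only on $d$.

The classes with $\nu<\alpha/2$ contribute at most $\alpha/2$ to the value of $P$. Hence
$$
\frac\alpha2\le\sum_{\nu\ge\alpha/2}\nu\,w(I_\nu)\le\frac{\mathrm{BAYES}}{c}\sum_{\nu\ge\alpha/2}\nu^{-r}\le\frac{2\,\mathrm{BAYES}}{c}\Big(\frac2\alpha\Big)^r .
$$
Rearranging and taking the supremum over $P$ proves the bound.

**Optimality in the plane.** Let $N\ge2$, $t_i=i/N$ and $e=(0,1)$. Give the receivers equal weights and
$$
\ell_i(p)=2t_ip_1+p_2-t_i^2 .
$$
For small $\delta>0$, use the following contexts.

| Context | Probability | $P$ | $Y-P$ | Adopters |
|---|---|---|---|---|
| $*$ | $\delta$ | $(0,1)$ | $e$ | all |
| $j\in[N]$ | $\frac1{2N}$ | $(t_j,-t_j^2)$ | $-2N\delta\,e$ | only $j$ |
| $0$ | $\frac12-\delta$ | $(0,-1)$ | $\frac{(N-1)\delta}{1/2-\delta}\,e$ | none |

The middle row uses $\ell_i(t_j,-t_j^2)=-(t_i-t_j)^2$. A rescaling of coordinates places all points in $[-1,1]^2$.

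On the event that $i$ adopts, the bias is $\delta e-\delta e=0$. The total bias is $(\delta-N\delta+(N-1)\delta)e=0$. Thus $P$ is decision calibrated, and $\mathrm{DEC}_1\ge1/(2N)$.

In context $*$ we have $\ell_i(Y)\le2$. For small $\delta$, every other context satisfies
$$
\ell_i(Y)\le-2N\delta,\qquad \ell_i(Y)+\ell_j(Y)\le-N^{-2}\quad(i\ne j).
$$
Consider a posterior that puts probability $\xi$ on $*$.

- If some receiver adopts, then $2\xi\ge2N\delta(1-\xi)$, so $\xi\big(1+\frac1{N\delta}\big)\ge1$.
- If two receivers adopt, then $4\xi\ge N^{-2}(1-\xi)$, so $\xi(1+4N^2)\ge1$.

In all cases, the fraction of adopters is at most
$$
\xi\Big[\frac1N\Big(1+\frac1{N\delta}\Big)+1+4N^2\Big].
$$
Every signal has $\mathbb E\,\xi=\delta$. Hence $\mathrm{BAYES}\le N^{-2}+\delta(2+4N^2)\le2N^{-2}$ for small $\delta$.

Finally, take $N=\lfloor1/(2\alpha)\rfloor$. Then $N\ge2$, $1/(2N)\ge\alpha$ and $N\ge1/(4\alpha)$, so $\mathrm{BAYES}\le32\alpha^2$. ∎

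## C Missing Proofs in Section 5

### Proof of Lemma 5.2

We use the Euler valuation (Barvinok, 2002, Section I.7). This is a linear functional $\chi$ on the span of the indicators of compact convex subsets of $\mathbb R^d$, with value $1$ on the indicator of every nonempty such set.

Every function of $\operatorname{sign}\ell_i$ is a linear combination of the indicators of
$$
\{\ell_i\ge0\},\qquad\{\ell_i\le0\},\qquad\{\ell_i=0\}. \tag{5}
$$
Partition $B$ by the sign vector of $(\ell_1,\dots,\ell_N)$, and let $Z$ contain one point from each part. The indicator of the part containing $p$ lies in the domain of $\chi$. Let $c_p$ be its value under $\chi$. Then $\sum_{p\in Z}c_pG(p)=\chi(G\mathbf 1_B)$ for every function $G$ of the sign vector.

By linearity, it suffices to treat a product $G$ of at most $k$ indicators from (5), with distinct indices $i$. For such a product, $G(0)=1$. By the hypothesis on $B$, the function $G\mathbf 1_B$ is the indicator of a nonempty compact convex set. Hence $\chi(G\mathbf 1_B)=1$ as well. ∎

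### Proof of Theorem 5.1

**The receivers.** In (a) and (c), receiver $i$ gets $\ell_i(y)$ from her target action and $0$ from her other action, so $C_i=\{\ell_i\ge0\}$. In (b), she gets $0$ from her target and $\pm\ell_i(y)$ from her other two actions, so $C_i=\{\ell_i=0\}$. Ties favor the target. In all cases, her best response depends only on the sign of $\ell_i$.

The following table specifies the linear functionals $\ell_i$, a polytope $B$, a vector $e$, and a linear functional $\lambda_T$ for each set $T$ of $k+1$ receivers.

| | (a) | (b) | (c) |
|---|---|---|---|
| $\mathbb R^d$ | polynomials $q(t)$ of degree $\le2k$ | polynomials $q(t)$ of degree $\le k$ | $\mathbb R^{k+1}$ |
| $\ell_i$ | $q\mapsto q(i)$ | $q\mapsto q(i)$ | coordinate $i$ |
| $B$ is the convex hull of | $-\prod_{i\in S}(t-i)^2$ over $k$-sets $S$ | $-\prod_{i\in S}(t-i)$ over $k$-sets $S$ | the negated standard basis vectors |
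| $e$ | $1$ | $t^k$ | $(1,\dots,1)$ |
| $\lambda_T$ | $\sum_{i\in T}\ell_i$ | coefficient of $t^k$ | $\sum_{i\in T}\ell_i$ |

Any $k$ of the $\ell_i$ vanish together at one of the listed generators of $B$, so Lemma 5.2 applies. Furthermore,
$$
\lambda_T\ge0\ \text{ on }\bigcap_{i\in T}C_i,\qquad \lambda_T<0\ \text{ on }B,\qquad \lambda_T(e)>0. \tag{6}
$$
In (a), the middle inequality holds because $T\not\subseteq S$ for every $k$-set $S$. In (b), the first holds because a polynomial of degree at most $k$ with $k+1$ roots is zero. The remaining cases are immediate.

**The distribution and the predictor.** Take $Z$ and $(c_p)$ from Lemma 5.2. For small $\delta>0$, use the following contexts.

| Context | Probability | $P$ | $Y-P$ |
|---|---|---|---|
| $*$ | $1-\epsilon$ | $0$ | $-\frac{\delta}{1-\epsilon}\,e$ |
| $p\in Z$ | $\epsilon/\lvert Z\rvert$ | $p$ | $\frac{\delta\lvert Z\rvert c_p}{\epsilon}\,e$ |

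If $G$ is the indicator of an action profile of at most $k$ receivers, then
$$
\mathbb E[(Y-P)G(P)]=\delta\Big(\sum_{p\in Z}c_pG(p)-G(0)\Big)e=0 .
$$
So $P$ is $k$-wise decision calibrated. In context $*$, every receiver adopts.

By (6), for small $\delta$ we have $\lambda_T(Y)<0$ in every context and for every $T$. Every posterior mean lies in the convex hull $D$ of these finitely many outcomes, and $\lambda_T<0$ throughout $D$. Using (6) again, no point of $D$ makes all of $T$ adopt. This proves the second conclusion.

**Strict best responses.** Add a small constant $\eta>0$ to the utility of each target action. Since $P$ has finite support, all best responses to $P$ are unchanged and become strict.

For each $T$ and each point of $D$, some member of $T$ strictly preferred a non-target action before this change. By compactness of $D$, the largest such preference within $T$ has a positive minimum over $D$. The second conclusion therefore persists for small $\eta$.

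Finally, rescale the coordinates into $[-1,1]^d$ and normalize each receiver's utilities to $[0,1]$ by a positive affine transformation. Neither operation affects calibration or best responses. ∎
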